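# Randomized rounding beyond the greedy bound for the set covering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the set covering problem with $m$ rows, the leading term $\ln m$ in the best polynomial time guarantee cannot be improved unless $P=NP$. The second-order term is not known. The best upper bound has been $\ln m-\ln\ln m+O(1)$, which for unit costs is the ratio of the greedy heuristic.

We give a randomized algorithm that runs in expected polynomial time and has expected ratio $\ln m-\frac32\ln\ln m+O(\ln\ln\ln m)$ for unit costs. For arbitrary nonnegative costs its expected ratio is $\ln m-\frac54\ln\ln m+O(\ln\ln\ln m)$. Both ratios are relative to the integer optimum, not to the value of the linear programming (LP) relaxation. The algorithm first improves a fractional solution, using the duals of small random subproblems. It then rounds this solution one set at a time, correcting the unspent part after every choice.

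## 1. Introduction

Randomized rounding solves the LP relaxation of an integer program and turns the fractional values into probabilities. Bertsimas and Vohra [1] showed that, with nonlinear rounding functions, it gives logarithmic guarantees for several covering problems. Their first theorem concerns set covering with $m$ rows, and its polynomial time guarantee is $(1-1/m)^{-m}\ln m$. The greedy heuristic achieves $\ln m+1$, and the leading constant $1$ is optimal. What remains open is the term of order $\ln\ln m$. This suggests two questions:

1. *Can a polynomial time algorithm improve the coefficient of $\ln\ln m$ in the known guarantee $\ln m-\ln\ln m+O(1)$?*
2. *Can rounding be arranged so that the rows it leaves uncovered are about as easy to cover as independently sampled rows?*

The paper makes three contributions.

1. We raise the coefficient from $1$ to $\frac32-o(1)$ for unit costs, and to $\frac54-o(1)$ for arbitrary costs (Theorem 1). In contrast to [1], the algorithm is randomized and its cost is compared with the integer optimum.
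2. We give a rounding heuristic for instances in which each set costs a small fraction of the optimum. With respect to every hereditary property, the rows it leaves uncovered are controlled by a small independent sample of rows (Theorem 3).
3. For the same instances we prove a dichotomy (Theorem 4). Either a small independent sample is cheap to cover, or guessing a few rows from some optimal sets leads to a fractional solution that rounds better.

Section 2 states the main result and reduces it to instances with cheap sets. Section 3 analyzes the rounding heuristic, and Section 4 proves the dichotomy. Section 5 combines the two, and Section 6 lists open problems.

## 2. The set covering problem

Let $\Omega$ be a set of at most $m$ elements (rows), and let $\mathcal S$ be a family of $n$ subsets of $\Omega$ with costs $c_S\ge0$. For a vector $x$ indexed by $\mathcal S$ we write $x(u)=\sum_{S\ni u}x_S$ and $|x|=\sum_Sx_S$. The problem is

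$$
\begin{aligned}
(\mathrm{IP})\qquad IZ=\text{minimize}\quad&c'x\\
\text{subject to}\quad&x(u)\ge1,\quad u\in\Omega,\\
&x_S\in\{0,1\}.
\end{aligned}
$$

A *fractional cover* is a feasible solution of the LP relaxation. The closest earlier results are the following.

1. Johnson [2], Lovász [3] and Chvátal [4] bound the greedy ratio by $\sum_{i\le d}1/i$, where $d$ is the largest set size. See Gupta, Lee and Li [5] for improvements in terms of $d$.
2. For unit costs, Slavík [6] shows that the greedy ratio is $\ln m-\ln\ln m+\Theta(1)$. Srinivasan [7] obtains related refinements by randomized rounding.
3. For arbitrary costs, Cygan, Kowalik and Wykurz [8] stop the greedy heuristic early and finish exactly. In polynomial time this gives $\ln m-\ln\ln m+O(1)$. Chlamtáč, Friggstad and Georgiou [9] trade time for ratio by guessing optimal sets, or by conditioning an LP whose objective is imposed as a constraint. We use the exact finish of [8] and a partial form of the guessing in [9].
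4. The ratio $(1-\epsilon)\ln m$ is NP-hard to achieve for every fixed $\epsilon>0$ [10,11]. Under the Exponential Time Hypothesis, the ratio $\ln m-C\ln\ln m$ is impossible for some constant $C$ [12].

**Theorem 1.** *There is a randomized algorithm, running in expected polynomial time, that always returns a cover and whose cost $Z_H$ satisfies*

$$E[Z_H]\le\Big(\ln m-\tfrac54\ln\ln m+O(\ln\ln\ln m)\Big)IZ.$$

*If all costs are equal, then*

$$E[Z_H]\le\Big(\ln m-\tfrac32\ln\ln m+O(\ln\ln\ln m)\Big)IZ.$$

Put $\ell=\ln m$ and $\tau=\ln\ell$. We assume throughout that $m$ exceeds a large absolute constant, since smaller instances can be solved by dynamic programming. Sets of cost zero are bought at the outset, so all costs are positive. We derive Theorem 1 from the next two statements.

**Theorem 2.** *Suppose that $IZ\le1$ and that every set costs at most $1/T$, where $\ell^{1/3}\le T\le\ell$. Then a cover of expected cost at most*

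$$\ell-\tau-\tfrac12\ln T+14\ln\tau+O(1)$$

*can be found in expected polynomial time.*

**Proposition 1.** *Let $\delta=6\tau/\ell$. If some cover $\mathcal O$ of cost at most $1$ has $\sum_{S\in\mathcal O}c_S^2\ge\delta$, then a cover of cost at most $\ell-2\tau+2$ can be found in polynomial time.*

**Proof.** For every nonempty $U\subseteq\Omega$, some $S\in\mathcal O$ satisfies $|U\setminus S|\le e^{-(1+\delta/3)c_S}|U|$. Otherwise

$$1\le\sum_{S\in\mathcal O}\big(1-e^{-(1+\delta/3)c_S}\big)\le\Big(1+\frac\delta3\Big)\sum_{S\in\mathcal O}\Big(c_S-\frac{c_S^2}3\Big)\le1-\frac{\delta^2}9 .$$

Let $U$ be the set of uncovered elements, and repeatedly buy a set of cost at most $1$ that satisfies this inequality. The sets bought before the last one cost at most $\ell/(1+\delta/3)\le\ell-2\tau+1$ in total. $\square$

**Proof of Theorem 1.** The value $IZ$ lies between $\max_u\min_{S\ni u}c_S$ and $m$ times this number. Hence one of $O(\ell^2)$ scalings of the costs gives $1-1/\ell\le IZ\le1$. Consider this scaling and an optimal cover $\mathcal O$.

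If Proposition 1 does not apply to $\mathcal O$, every set of $\mathcal O$ costs at most $\sqrt\delta$. We discard all more expensive sets and apply Theorem 2 with $T=\delta^{-1/2}$, so that $\ln T=\tau/2-O(\ln\tau)$. If all costs equal $c$, then $c\cdot IZ<\delta$. We may then take $T=1/(2\delta)$, so that $\ln T=\tau-O(\ln\tau)$. Dividing the resulting bounds by $IZ$ adds $O(1)$.

We run both algorithms for every scaling and return the cheapest cover found. A run is abandoned if a set or a fractional cover that it needs does not exist. $\square$

The rest of the paper proves Theorem 2, and its hypotheses are assumed from now on. We use the parameters

$$M=\frac{\ell\sqrt T}{\tau^{14}},\qquad L=\ln\frac mM,\qquad \rho=\frac{T}{M\tau^{11}},\qquad \Lambda=3\tau,\qquad \eta=\tau^{-2},\qquad\varepsilon=\tau^{-4}.$$

The goal is an expected cost of $L+O(1)$. Independent rounding of $L$ times a fractional cover leaves at most $M$ elements uncovered in expectation. We have to arrange that the leftover elements can be covered at cost $O(1)$.

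For weights $w$ on $\Omega$, let $X_w$ be the random set that contains each $u$ independently with probability $\rho w(u)$.

## 3. Randomized rounding with corrections

The elements that survive independent rounding can be strongly correlated. To limit the correlation, we buy one set at a time and then lower the unspent fractional solution $z$ on similar sets. Similarity is recorded in a positive definite matrix $G$, indexed by sets, which grows during the process.

The regularized correction is related to the Gram–Schmidt walk [13,14], and the accumulation of $G$ resembles the online Newton method [15]. The analysis uses pessimistic estimators in the sense of Raghavan [16].

### 3.1. The heuristic

Let $\chi_{uS}=1-e^{-\Lambda}$ if $u\in S$, and let $\chi_{uS}=0$ otherwise. Given $z\ge0$ and $G$, put $D=\operatorname{diag}(z)$ and

$$I_u=\max_\lambda\Big\{\sum_Sz_S\big(\lambda_S+1-(1-\chi_{uS})e^{\lambda_S}\big)-\tfrac12\lambda'G^{-1}\lambda\Big\}.\tag{1}$$

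Let $\lambda_u$ be the maximizer, and let $r_{uS}=(1-\chi_{uS})e^{\lambda_{uS}}-1$. The optimality condition is

$$G^{-1}\lambda_u=-Dr_u.\tag{2}$$

The objective in (1) equals $z'\chi_u$ at $\lambda=0$. The excess $\Gamma_u=I_u-z'\chi_u$ is therefore nonnegative, and

$$\Gamma_u=\max_\lambda\Big\{\sum_Sz_S\big(\chi_{uS}\lambda_S-(1-\chi_{uS})(e^{\lambda_S}-1-\lambda_S)\big)-\tfrac12\lambda'G^{-1}\lambda\Big\}.\tag{3}$$

The heuristic also keeps a vector $\pi$ of postponed purchases. To *transfer* an amount $t\le z_S$ of $S$ means to lower $z_S$ by $t$ and raise $\pi_S$ by $(\Lambda+1)t$.

Some elements are marked as *retired*. An element is *active* if it is neither covered nor retired. Define

$$W(u)=1\{u\text{ is uncovered}\}\,e^{-I_u-\pi(u)},\qquad a(u)=1\{u\text{ is active}\}\,W(u).$$

All these quantities refer to the current state. Let $R=M\tau^3/T$, and let $\Delta$ be a sufficiently small inverse polynomial in $m$ and $n$.

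**The corrected rounding heuristic**

1. Set $\pi=0$. Repeat Steps 2–4 a total of $\lceil2\tau/\Delta\rceil$ times.
2. Apply the following rules as long as possible, giving priority to the first.
   - If $u$ is active and $\Gamma_u>1/(5\eta)$, retire $u$.
   - If $z_S>0$ and $\sum_ua(u)r_{uS}^2>R$, transfer the amount $\min(z_S,1)$ of $S$.
3. Let $K=(G^{-1}+D)^{-1}$. For $z_S,z_{S'}>0$ let
$$H_{SS'}=\prod_{v\in\Omega}\Big(1+\frac{a(v)r_{vS}r_{vS'}}R\Big)-1,$$
and let the other entries of $H$ be zero. Buy at most one set, choosing $S$ with probability $\Delta z_S$. Let $\zeta$ be the unit vector of the set bought, or $0$ if none is bought.
4. Replace $z$ by $(1-\Delta)z-DK(\zeta-\Delta z)$, and replace $G$ by $G+\Delta\varepsilon H$.
5. Transfer all that remains of $z$. Buy each $S$ independently with probability $1-e^{-(\Lambda+1)\pi_S}$. Then buy one set for each uncovered element $u$ that is retired or has $\pi(u)>1$.

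If $|z|$ ever exceeds $m$ times its initial value, we *abort* and cover all elements greedily.

A nonempty family $\mathcal D$ of subsets of $\Omega$ is *hereditary* if it is closed under taking subsets. Its *rank* $\operatorname{rk}(U)$ is the largest size of a member of $\mathcal D$ contained in $U$.

**Theorem 3.** *Suppose that the initial data satisfy:*

- *$0\le z_S\le\ell$ for all $S$, $c'z\le\ell$, and $z(u)\ge L$ for all $u$;*
- *all eigenvalues of $G$ are at least $\eta/4$, and all diagonal entries are at most $\eta/2$;*
- *$e^{-I_u}\le w(u)\le2M/m$ for all $u$.*

*Then the heuristic runs in polynomial time and has expected cost at most $c'z+1$. The set $U$ that it leaves uncovered satisfies $E|U|\le2M$ and, for every hereditary family,*

$$E[\operatorname{rk}(U)]\le\frac{16\tau}\rho\big(E[\operatorname{rk}(X_w)]+1\big).\tag{4}$$

We first check that the process is well defined. Expanding the product shows that $H$ is positive semidefinite, and Step 2 ensures $H_{SS}\le e-1$. Thus $G$ only increases, and $G_{SS}\le\eta/2+6\tau\varepsilon\le\eta$ at all times. Since $0\preceq K\preceq G$, all entries of $K$ have absolute value at most $\eta$. Hence $z$ stays nonnegative.

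Step 4 multiplies $z$ by $1-\Delta$ in expectation. So $|z|$ is a nonnegative supermartingale, and the probability of aborting is at most $1/m$. All processes below are stopped if we abort.

Each execution of Step 2 applies at most $m+n+|z|$ rules, and (1) is a strongly concave program. So the running time is polynomial. Below, $O(\Delta)$ and $O(\Delta^2)$ hide factors that are polynomial in $m$ and $n$ and independent of $\Delta$. We argue in exact arithmetic; computing with polynomially many bits introduces only exponentially small errors.

### 3.2. Survival probabilities and cost

A superscript $+$ denotes the value after Step 4.

**Proposition 2.** *Each $W(u)$ is a supermartingale, and no transfer increases it. If $u$ is active at the start of Step 3, then $|\lambda_{uS}|\le1$ for all $S$, and with $Q_u=(Dr_u)'H(Dr_u)$,*

$$a^+(u)\le\begin{cases}a(u)(1+r_{uS})(1+O(\Delta))&\text{if $S$ is bought},\\ a(u)\big(1-\Delta z'r_u-\tfrac12\Delta\varepsilon Q_u+O(\Delta^2)\big)&\text{if no set is bought}.\end{cases}\tag{5}$$

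**Proof.** For $\lambda=\lambda_u$ fixed, the objective in (1) is affine in $z$ with gradient $\lambda_u-r_u$, and it is nondecreasing in $G$. By (2), $KD(\lambda_u-r_u)=\lambda_u$. Therefore

$$I_u^+-I_u\ge(z^+-z)'(\lambda_u-r_u)=\Delta z'r_u-\zeta'\lambda_u.$$

So $W(u)$ is multiplied by at most $e^{-\Delta z'r_u}(1+r_{uS})$ if $S$ is bought, and by at most $e^{-\Delta z'r_u}$ if no set is bought. The expected factor is at most $e^{-\Delta z'r_u}(1+\Delta z'r_u)\le1$.

For a transfer of an amount $t$ of $S$, write $1+r_{uS}=e^b$, where $b=\lambda_{uS}-\Lambda1\{u\in S\}$. The same gradient shows that $I_u+\pi(u)$ increases by at least

$$t\big(1\{u\in S\}+e^b-1-b\big)\ge0.\tag{6}$$

This proves the first sentence of the proposition.

Strong concavity of (1) gives $\Gamma_u\ge\frac12\lambda_u'G^{-1}\lambda_u$. Whenever $\Gamma_u\le1/(5\eta)$, it follows that

$$\lambda_{uS}^2\le G_{SS}\,\lambda_u'G^{-1}\lambda_u\le2\eta\Gamma_u\le1.$$

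The first case of (5) is now immediate.

For the second case, evaluate the new objective at

$$\lambda=-G^+Dr_u=\lambda_u-\Delta\varepsilon HDr_u.$$

Here $z^+-z=O(\Delta)$. The sum in (1) increases by $\Delta z'r_u+\Delta\varepsilon Q_u+O(\Delta^2)$, while the quadratic penalty increases by $\frac12\Delta\varepsilon Q_u$. $\square$

**Proposition 3.** *The heuristic has expected cost at most $c'z+1$, and $E|U|\le2M$.*

**Proof.** The money spent in Step 3 plus the current value of $c'z$ is a supermartingale. So the expected cost of Step 3 is at most the initial $c'z$. Aborting contributes at most $(\ell+1)/m$.

*Transfers.* When Step 2 makes a transfer, every active element has $|\lambda_{uS}|\le1$. For such an element $r_{uS}^2\le3$, and (6) is at least $tr_{uS}^2/5$. Since $t\le1$, the sum $\sum_ua(u)$ drops by at least $tR/10$. This sum starts at no more than $2M$, and no other operation increases it in expectation. So the expected total amount transferred in Step 2 is at most $20M/R$.

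The vector $z$ transferred in Step 5 has expected cost at most $e^{-2\tau}\ell=1/\ell$. Hence the random purchases in Step 5 have expected cost at most

$$(\Lambda+1)^2\Big(\frac{20M}{RT}+\frac1\ell\Big)=O(1/\tau).$$

*Retired elements.* Define

$$W_0(u)=1\{u\text{ is uncovered}\}\,e^{-z'\chi_u-\pi(u)}.$$

Initially $W_0(u)\le e^{-(1-\ell^{-3})L}\le2M/m$. We show that $W_0(u)$ is a supermartingale until $u$ retires. Transfers do not increase it.

Let $u$ be active in Step 3, and put

$$k=KD\chi_u,\qquad g=\chi_u'Dk=k'(G^{-1}+D)k.$$

Then $k_S^2\le K_{SS}\,g\le\eta g$. Suppose that $\eta g\ge1$, and take $\lambda=tk$ in (3) with $t=1/(2\sqrt{\eta g})$. Since $e^b-1-b\le b^2$ for $|b|\le1$, we get $\Gamma_u\ge(t-t^2)g\ge1/(4\eta)$, a contradiction. So $|k_S|\le1$ for all $S$.

Step 4 changes $z'\chi_u$ by $-\Delta z'\chi_u-k'(\zeta-\Delta z)$. Using $1+b\le e^b$, the logarithm of the expected factor multiplying $W_0(u)$ is at most

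$$\Delta\sum_Sz_S\big((1-\chi_{uS})(e^{k_S}-1-k_S)-\chi_{uS}k_S\big)\le\Delta(k'Dk-g)\le0,$$

as required.

When $u$ retires, $W(u)\le e^{-1/(5\eta)}W_0(u)$. Afterwards $W(u)$ remains a supermartingale. So the expected final sum of $W(u)$ over the retired elements is at most $2Me^{-\tau^2/5}=o(1)$.

*The last purchases.* After the transfers in Step 5 we have $z=0$ and $I_u=0$. An element survives the random purchases with probability $W(u)e^{-\Lambda\pi(u)}$. This gives $E|U|\le2M$. It also bounds the expected number of sets bought individually by $o(1)+2Me^{-\Lambda}=o(1)$. $\square$

### 3.3. Comparison with an independent sample

We need a hypercontractive inequality whose constant does not deteriorate when the sampling probabilities are small. Restricted inequalities of this kind are known for Poisson processes [17]. Our proof is the classical two-point argument of Bonami [18]. Write $q^A=\prod_{v\in A}q_v$ and $\partial_A=\prod_{v\in A}\partial/\partial q_v$.

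**Proposition 4.** *Let $X$ contain each $v$ independently with probability $q_v\le\frac12$. Let $g\ge0$ be a set function such that adding one element always changes $g$ by a factor in $[\frac12,2]$. Put $h(q)=E[g(X)]$. For $1<\alpha\le2$ and $\beta=(\alpha-1)/8$,*

$$\sum_A\beta^{|A|}q^A(\partial_Ah)^2\le\|g\|_\alpha^2,\qquad\text{where }\|g\|_\alpha=E[g(X)^\alpha]^{1/\alpha}.$$

**Proof.** For one coordinate, normalize so that $E[g]=1$. Then $g\le2$, and Taylor's formula gives

$$\|g\|_\alpha^2\ge E[g^\alpha]\ge1+\tfrac{\alpha-1}4\operatorname{Var}g\ge1+\beta q(\partial h)^2.$$

In general, let $N_v$ be the averaging operator that keeps coordinate $v$ with probability $\sqrt{\beta/(1-q_v)}$ and resamples it otherwise. By orthogonal expansion, the left side of the claim equals $\|(\prod_vN_v)g\|_2^2$.

Let $N=\prod_{v\ne1}N_v$. Since $N$ averages over the other coordinates, $Ng$ still satisfies the ratio condition in coordinate $1$. The one-coordinate case, Minkowski's inequality and induction give, in this order,

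$$\|N_1Ng\|_2\le\big\|\,\|Ng\|_{L^\alpha(1)}\big\|_{L^2(\mathrm{rest})}\le\big\|\,\|Ng\|_{L^2(\mathrm{rest})}\big\|_{L^\alpha(1)}\le\|g\|_\alpha.\qquad\square$$

**Proof of Theorem 3.** Only (4) remains to be proved. Let $F(X)$ be the logarithm of the number of members of $\mathcal D$ contained in $X$, a combinatorial entropy in the sense of [19]. Then

$$\operatorname{rk}(X)\ln2\le F(X)\le\operatorname{rk}(X)\ln(|X|+1).\tag{7}$$

Let $V(q)=E[F(X)]$, where $X$ has independent inclusion probabilities $q$. The function $V$ is multilinear and nondecreasing, and its first and second partial derivatives are bounded by $1$. We follow $V$ along the process, with $q=\rho a$. Step 2 does not increase it.

*Two properties of $F$.* For $u\notin X$ let $g_u(X)=F(X\cup\{u\})-F(X)$, and let $h_u=\partial V/\partial q_u=E[g_u]$. We have $g_u=\ln(1+n_1/n_0)\le1$. Here $n_0$ counts the members $A\subseteq X$ of $\mathcal D$, and $n_1$ counts those with $A\cup\{u\}\in\mathcal D$. By heredity, adding an element to $X$ multiplies each of $n_0$ and $n_1$ by a factor in $[1,2]$. So $g_u$ satisfies the hypothesis of Proposition 4.

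Next, for $u\in X$ let $f_u\le\frac12$ be the fraction of the members inside $X$ that contain $u$. Then

$$F(X)-F(X\setminus\{u\})=-\ln(1-f_u)\le2f_u,\qquad\sum_{u\in X}f_u\le\operatorname{rk}(X).$$

Taking expectations and using (7),

$$\sum_uq_uh_u\le3V.\tag{8}$$

*One iteration.* Write $q(1+tr_S)$ for the vector with entries $q_v(1+tr_{vS})$. By (5), the expected change of $V$ in Steps 3 and 4 is at most $\Delta B+O(\Delta^2)$, where

$$B=\sum_Sz_S\big(V(q(1+r_S))-V(q)\big)-\sum_uq_uh_u\big(z'r_u+\tfrac12\varepsilon Q_u\big).$$

Put $\mu_{uA}=\sum_Sz_Sr_{uS}\prod_{v\in A}r_{vS}$. The definition of $H$ gives

$$Q_u=\sum_{A\ne\emptyset}R^{-|A|}a^A\mu_{uA}^2.$$

We also have

$$V(q(1+r_S))-V(q)=\int_0^1\sum_uq_ur_{uS}\,h_u(q(1+tr_S))\,dt.$$

Expand the multilinear function $h_u$ around $q$. Its constant term cancels the term $z'r_u$ in $B$, and so

$$B=\sum_uq_u\Big(\sum_{\emptyset\ne A\not\ni u}\frac{q^A\,\mu_{uA}\,\partial_Ah_u}{|A|+1}-\tfrac12\varepsilon h_uQ_u\Big).$$

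Take $\alpha=1+1/\tau$ and $\beta=1/(8\tau)$, and put $\sigma=\rho R/\beta=8\tau^{-7}$. By the Cauchy–Schwarz inequality and Proposition 4, the inner sum is at most

$$\|g_u\|_\alpha\Big(\sum_{A\ne\emptyset}(\rho/\beta)^{|A|}a^A\mu_{uA}^2\Big)^{1/2}\le\|g_u\|_\alpha\sqrt{\sigma Q_u}.$$

Elements with $h_u=0$ therefore contribute nothing. For the others, $g_u\le1$ implies

$$\|g_u\|_\alpha^2/h_u\le h_u^{1-2/\tau}\le e^4(h_u+\ell^{-2}).$$

Maximizing each term over $Q_u\ge0$ and using (8), we obtain

$$B\le\frac\sigma{2\varepsilon}\sum_uq_u\frac{\|g_u\|_\alpha^2}{h_u}\le O(\tau^{-3})\Big(V+\ell^{-2}\sum_uq_u\Big).$$

*All iterations.* We have $E[\sum_uq_u]\le2\rho M\le\ell/4$ at all times, and there are $\lceil2\tau/\Delta\rceil$ iterations. Initially $q\le\rho w$. For $\Delta$ small enough, the value $V_{\rm end}$ after the transfers in Step 5 therefore satisfies

$$E[V_{\rm end}]\le2E[F(X_w)]+1.$$

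Since $F(X)\le|X|$ and $E|X_w|^2\le\ell^2/2$, the event $|X_w|>\ell^2-1$ contributes at most $1$ to $E[F(X_w)]$. So (7) gives

$$E[F(X_w)]\le2\tau E[\operatorname{rk}(X_w)]+1.$$

Finally, every element of $U$ has $a(u)\ge1/e$ after those transfers. Sampling from a largest member of $\mathcal D$ inside $U$ shows that $V_{\rm end}\ge(\rho/e)\operatorname{rk}(U)\ln2\ge\rho\operatorname{rk}(U)/4$. These bounds together give (4). $\square$

## 4. Improving the fractional solution through duality theory

For a price $p>0$, call $A\subseteq\Omega$ *$p$-sparse* if $|A\cap S|\le c_S/p$ for all $S$. Equivalently, assigning the value $p$ to each element of $A$ is feasible for the dual of the LP relaxation. The $p$-sparse sets form a hereditary family, whose rank we denote by $\operatorname{rk}_p$.

Let $J=\ell/\tau^2$. We call the weights $w$ *easy* if

$$E[\operatorname{rk}_p(X_w)]\le\frac{20\rho}{\tau^3p}+2\rho J+1\qquad\text{for all }p>0.\tag{9}$$

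A *round* consists of nonnegative vectors $x^0,x^1,\dots,x^j$ and numbers $\xi_b(u)$, for $1\le b\le j$ and $u\in\Omega$, such that:

- $\sum_{b=0}^jx^b$ is a fractional cover of cost at most $1$;
- $|x^b|\le1$ and $0\le\xi_b(u)\le x^b(u)$ for $b\ge1$;
- $\sum_b\xi_b(u)\le1$ for all $u$.

Its *value* is $\sum_uw(u)\sum_b\xi_b(u)^2$. To see why the value matters, suppose that we draw at most one set, with probabilities $x^b$. We then miss $u$ with probability $1-x^b(u)\le e^{-x^b(u)-\xi_b(u)^2/2}$, whereas the usual estimate is $e^{-x^b(u)}$.

**Theorem 4.** *Let $\gamma=\rho\ell/\tau^{13}=\sqrt T/\tau^{10}$. There is a procedure, running in expected polynomial time, that takes weights $0<w(u)\le2M/m$ and either returns a round of value at least $\gamma$ or stops. If $w$ is not easy, it stops with probability at most $1/m$.*

### 4.1. Duals of random subproblems

Fix $\Omega'\subseteq\Omega$, and let $N=w(\Omega')$ and $\kappa_S=c_SN/\varepsilon$. For a multiset $Y$ of elements of $\Omega'$, let $y(Y)$ be the unique solution of the regularized dual problem

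$$
\begin{aligned}
(\mathrm D_Y)\qquad\text{maximize}\quad&\sum_{v\in Y}\big(y_v-\tfrac12y_v^2\big)\\
\text{subject to}\quad&\sum_{v\in Y\cap S}y_v\le\kappa_S,\quad S\in\mathcal S,\\
&y\ge0.
\end{aligned}
$$

The quadratic term makes the solution stable when points are added, as in the work of Bousquet and Elisseeff [20].

Let $x_Y\ge0$ be an optimal vector of multipliers. The optimality conditions give $y_v=\max(0,1-x_Y(v))$ and $\kappa'x_Y=\sum_vy_v(1-y_v)$. Hence

$$x_Y(v)\ge1-y_v(Y),\qquad c'x_Y\le\varepsilon|Y|/N.\tag{10}$$

Let $k=\lceil\tau^2\rceil$ and $\rho_0=2\rho/k$. A *sample* of $\Omega'$ is a multiset in which the multiplicities of the elements $u\in\Omega'$ are independent Poisson variables with means $\rho_0w(u)$. We use the elementary Poisson identity

$$E\sum_{v\in Y}\Phi(v,Y)=\sum_{u\in\Omega'}\rho_0w(u)\,E[\Phi(u,Y+u)].\tag{11}$$

Let $\bar y(u)=E[y_u(Y+u)]$, where $Y$ is a sample of $\Omega'$. We estimate $\bar y(u)$ from $m$ independent samples, and we call $u$ *hard in $\Omega'$* if the estimate is at least $0.75$.

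**The dual heuristic**

1. Set $\Omega_0=\Omega$ and $i=0$.
2. If $w(\Omega_i)\le J$, stop. Otherwise let $\Omega_{i+1}$ consist of the elements that are hard in $\Omega_i$. If $w(\Omega_{i+1})\le w(\Omega_i)/2$, increase $i$ and repeat this step.
3. Let $\Omega'=\Omega_i$ and $\theta=\varepsilon\rho_0/16$. Perform the following trial $m$ times.
   - Draw a sample $Y$ of $\Omega'$.
   - Choose uniformly a nonempty sequence of positive integers with sum at most $J$. Draw multisets $A_1,\dots,A_j$ of these sizes, choosing their elements independently from $\Omega'$ in proportion to $w$.
   - Put $\psi_b(u)=y_u(Y+u)-y_u(Y+A_b+u)$. By linear programming, find a round that maximizes
$$\sum_{b=1}^j\sum_{u\in\Omega'}w(u)\big(2\theta\psi_b(u)\xi_b(u)-\theta^2\psi_b(u)^2\big).\tag{12}$$
4. Return a round of value at least $\gamma$ if one was found. Otherwise stop.

Since $2M/J\le\sqrt\ell$, Step 2 forms at most $\tau$ sets $\Omega_{i+1}$. By Hoeffding's inequality [21], with probability at least $1-1/(2m)$ all estimates are accurate to within $0.05$. We assume this from now on. Hard elements then have $\bar y\ge0.7$, and the other elements have $\bar y\le0.8$.

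### 4.2. Analysis of the dual heuristic

**Proposition 5.** *If the heuristic stops in Step 2, then $w$ is easy.*

**Proof.** Let $Y_1,\dots,Y_k$ be independent samples of $\Omega$, and let $Y$ be their sum. Since $1-e^{-2q}\ge q$ for $q\le\frac12$, we can couple $X_w$ and $Y$ so that $X_w\subseteq Y$. Define

$$\bar x=10\sum_i\sum_{t=1}^kE\big[x_{Y_t\cap\Omega_i}\,\big|\,Y\big].$$

Here $i$ runs over all indices but the last, and the multipliers in the $i$th term are those for $\Omega'=\Omega_i$. By (10),

$$E[c'\bar x]\le10\tau k\varepsilon\rho_0=20\rho/\tau^3.$$

For $u\in\Omega_i\setminus\Omega_{i+1}$ define

$$\phi_u(Y)=E\Big[\frac1k\sum_{t=1}^k\big(1-y_u((Y_t\cap\Omega_i)+u)\big)\,\Big|\,Y\Big].$$

The $k$ summands are independent, lie in $[0,1]$, and have mean at least $0.2$. Taking a conditional expectation does not increase exponential moments. So Hoeffding's bound gives $P\{\phi_u(Y)<0.1\}\le e^{-k/50}$.

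Given $Y$, its points are assigned to $Y_1,\dots,Y_k$ independently and uniformly. By (10), a point $u$ of $Y$ that lies in $\Omega_i\setminus\Omega_{i+1}$ therefore has $\bar x(u)\ge10\,\phi_u(Y-u)$. The last set $\Omega_i$ has weight at most $J$. By (11), with $2\rho$ in place of $\rho_0$, the expected number of points of $Y$ with $\bar x(u)<1$ is at most

$$2\rho J+4\rho Me^{-k/50}\le2\rho J+1.$$

By weak duality, a $p$-sparse set has at most $c'\bar x/p$ elements with $\bar x(u)\ge1$. This proves (9). $\square$

**Proposition 6.** *If the heuristic reaches Step 3, then each trial finds a round of value at least $\gamma$ with probability at least $m^{-3/\tau}\ell^{-2}$.*

**Proof.** The objective (12) never exceeds the value of the round, and that value is at most $2M$.

*Choice of optimal sets.* We have $N>J$, and the hard elements weigh more than $N/2$. Partition them into classes $C_S\subseteq S$, where $S$ runs over an optimal cover. Call $S$ *useful* if

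$$w(C_S)\ge c_SN/4=\varepsilon\kappa_S/4.$$

The useful classes weigh at least $N/4$ in total.

A useful set contains a hard element, so $\kappa_S\ge0.7$. Put $n_S=\lceil10\kappa_S\rceil$. Then

$$n_S\le12\kappa_S\le\frac{24M}{\varepsilon T}\le\frac J2.$$

Choose a maximal family $S_1,\dots,S_j$ of useful sets with $\sum_bn_{S_b}\le J$. Either it contains all useful sets, or this sum is at least $J/2$. In both cases

$$\sum_bw(C_{S_b})\ge\varepsilon J/96.\tag{13}$$

There are fewer than $2^J$ sequences of sizes, and each useful class has $w(C_S)/N\ge\ell^{-2}$. So with probability at least $(2\ell^2)^{-J}\ge m^{-3/\tau}$, the trial has exactly $j$ multisets, and each $A_b$ consists of $n_{S_b}$ elements of $C_{S_b}$. Condition on this event. The elements of $A_b$ are then drawn independently from $C_{S_b}$ in proportion to $w$, and they are independent of $Y$.

*The function $\psi_b$ is large on its class.* Write $S=S_b$, and draw one more element $u$ from $C_S$ in the same way. The dual values of the $n_S+1$ points of $A_b+u$ sum to at most $\kappa_S$. By symmetry, $E[y_u(Y+A_b+u)]\le0.1$. Since $u$ is hard,

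$$E\sum_{u\in C_S}w(u)\psi_b(u)\ge0.6\,w(C_S).\tag{14}$$

*The function $\psi_b$ has small norm.* The optimum of $(\mathrm D_{Y+A_b})$ is at least that of $(\mathrm D_Y)$, and the points of $A_b$ contribute at most $\kappa_S$ to it. So the restriction of $y(Y+A_b)$ to $Y$ is feasible for $(\mathrm D_Y)$ and within $\kappa_S$ of optimal. By strong concavity,

$$\sum_{v\in Y}\big(y_v(Y)-y_v(Y+A_b)\big)^2\le2\kappa_S.$$

Identity (11) now gives

$$E\sum_{u\in\Omega'}w(u)\psi_b(u)^2\le\frac{2\kappa_S}{\rho_0}\le\frac{w(C_S)}{2\theta}.\tag{15}$$

*A good round.* Let $x^b$ be the unit vector of $S_b$, and let $x^0$ indicate the other sets of the optimal cover. Let $\xi_b$ be the indicator of $C_{S_b}$. This is a round. By (13)–(15), the expectation of (12) for this round is at least

$$0.7\,\theta\sum_bw(C_{S_b})\ge\frac{\varepsilon^2\rho_0J}{2200}\ge2\gamma.$$

Hence (12) is at least $\gamma$ with conditional probability at least $\gamma/(2M)\ge\ell^{-2}$. $\square$

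**Proof of Theorem 4.** Suppose that $w$ is not easy and that the estimates are accurate. By Proposition 5, the heuristic reaches Step 3. By Proposition 6, all $m$ trials fail with probability at most $1/(2m)$. $\square$

## 5. The approximation algorithm

Let $s=4/\eta$. The algorithm for Theorem 2 is as follows.

1. Set $w(u)=2M/m$ for all $u$. Call the dual heuristic repeatedly until it stops. Store each round that it returns, and multiply each $w(u)$ by $\exp(-\sum_b\xi_b(u)^2)$ before the next call.
2. Give every vector $x^b$ of every stored round its own copy of $\mathcal S$, and put $z=sx^b$ on that copy. If $\nu$ rounds were stored, put $z=(L-s\nu)x$ on one more copy, where $x$ is any fractional cover of cost at most $1$.
3. Let $\mathbf 1_b$ be the indicator vector of the copy that belongs to $x^b$. Put
$$G=\frac\eta4\Big(\mathrm{Id}+\sum\mathbf 1_b\mathbf 1_b'\Big),$$
where the sum runs over all stored rounds and all $b\ge1$. Run the corrected rounding heuristic from $(z,G)$.
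4. While more than $\ell$ elements are uncovered, buy a set with the least cost per newly covered element. Cover the remaining elements optimally, by dynamic programming over their at most $2^\ell\le m$ subsets.

**Proof of Theorem 2.** Since $\sum_b\xi_b(u)^2\le1$, each stored round lowers $w(\Omega)$ by at least $\gamma/2$. Hence $\nu\le4M/\gamma=4\ell/\tau^4$, and so $s\nu\le L$. In particular the expected running time is polynomial.

By Theorem 4, the final weights are easy except with probability at most $\ell/m$. Step 4 never costs more than $\ell+2$, so the exceptional event adds $o(1)$ to its expected cost.

*The hypotheses of Theorem 3.* We have $z(u)\ge L$ and $c'z\le L$. The conditions on the entries of $z$ and on $G$ are clear.

Fix $u$, and take $\lambda=\frac14\sum\xi_b(u)\mathbf 1_b$ in (3), again summing over all stored rounds. Put $\Xi=\sum\xi_b(u)^2$. Since $G\succeq\frac\eta4\sum\mathbf 1_b\mathbf 1_b'$, we have $\lambda'G^{-1}\lambda\le s\,\Xi/16$. Using $x^b(u)\ge\xi_b(u)$ and $|x^b|\le1$, we get

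$$\Gamma_u\ge s\,\Xi\Big(\frac{1-e^{-\Lambda}}4-\frac1{16}-\frac1{32}\Big)\ge\Xi.$$

Thus $e^{-I_u}\le(2M/m)e^{-\Xi}=w(u)$. Theorem 3 applies, and Step 3 has expected cost at most $L+1$. Let $U$ be the set that it leaves uncovered.

*The cost of Step 4.* Assume that $w$ is easy. For a power of two $N\ge\ell$, consider the greedy steps that begin with more than $N/2$ and at most $N$ uncovered elements. Since $IZ\le1$, each such step pays at most $2/N$ per element. So these steps cost at most $2$ in total.

Let $p=1/(\tau N)$. If $\operatorname{rk}_p(U)\le N/2$, then in none of these steps is the uncovered set $p$-sparse. Each step then pays less than $p$ per element, and the total is at most $1/\tau$. By (4), (9) and Markov's inequality,

$$P\{\operatorname{rk}_p(U)>N/2\}\le\frac{32\tau}{\rho N}\Big(\frac{20\rho N}{\tau^2}+2\rho J+2\Big)=O(1/\tau),$$

where we used $N\ge\ell$ and $\rho\ell=\tau^3\sqrt T$.

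There are $O(\tau)$ values $N\le\ell^2$, so together they contribute $O(1)$ in expectation. A value $N>\ell^2$ contributes at most $2P\{|U|>N/2\}\le8M/N$, and these bounds sum to $O(1)$. The exact finish costs at most $1$.

The total expected cost is

$$L+O(1)=\ell-\tau-\tfrac12\ln T+14\ln\tau+O(1).\qquad\square$$

**Remarks.**

1. By Markov's inequality, the best of $O(t\ln m)$ independent runs achieves the ratios of Theorem 1, increased by $1$, with probability at least $1-e^{-t}$.
2. Minimum dominating set in a graph with $m$ vertices is a unit cost instance, so the coefficient $\frac32$ applies to it.

## 6. Concluding remarks

The improvement rests on two tools:

- a rounding heuristic whose uncovered elements can be compared with an independent sample;
- a dual heuristic that improves the fractional solution as long as such a sample is expensive to cover.

Several questions remain open.

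1. Under the Exponential Time Hypothesis the achievable coefficient of $\ln\ln m$ is bounded [12]. We do not know its value, and we do not claim that $\frac32$ or $\frac54$ is optimal.
2. The two coefficients differ only because, with arbitrary costs, Proposition 1 may leave optimal sets that cost about $\ell^{-1/2}IZ$. Can $\frac32$ be reached for arbitrary costs?
3. Proposition 6 uses an integral optimal cover, so Theorem 1 gives no new bound on the integrality gap. It would be interesting to know whether the same guarantees hold against the LP value, and whether the algorithm can be derandomized.
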